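# CLUSTERING NOISE-FREE CURVES WITH THE NESTED DIRICHLET PROCESS: A ONE-THIRD LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves can be clustered by placing a nested Dirichlet process mixture of Gaussians on the joint distribution of predictor and outcome. We ask what this model does when the curves are observed without noise. For finitely many piecewise smooth functions of one variable with nondegenerate curvature, sampled at random points with comparable sample sizes, we find the log marginal likelihood up to $o_P(n)$. It follows that the posterior on groupings concentrates on the minimizers of a deterministic information bottleneck criterion. Under the hierarchical prior of Rodríguez, Dunson and Gelfand, with mild restrictions on its degrees of freedom, two such curves with a common design are declared identical if they coincide on more than one third of the design, however much they differ elsewhere. They are separated if they coincide on less. With a fixed baseline measure the threshold is five sevenths. We also identify the order of bounded noise at which false mergers disappear and, for the hierarchical prior, the asymptotic number and placement of the occupied components.

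*Key words and phrases.* Functional clustering; Nested Dirichlet process; Marginal likelihood; Singular distributions; Information bottleneck; Inconsistency.

## 1. INTRODUCTION

Many experiments record functions almost exactly. In ocean temperature profiles and in the output of deterministic simulators, measurement error is small compared with the variation along a curve. Such curves also tend to share parts: two profiles may differ near the surface and agree at depth. Rodríguez et al. (2009) cluster functional data by treating each curve as a sample of predictor–outcome pairs, modeling its joint density by a Gaussian mixture (Müller et al., 1996), and linking the mixtures through a nested Dirichlet process (Rodríguez et al., 2008). Their theory assumes that each sample has a fixed Lebesgue density. In this paper we determine how their model groups curves that are observed exactly.

Three lines of work bear on the question. The first concerns Bayes factors for equality of distributions. For related mixture priors, Bhattacharya and Dunson (2012) and Beraha et al. (2021) show that two different, fixed densities are eventually told apart. Camerlenghi et al. (2019) show that the nested Dirichlet process must identify two mixing distributions that share a latent atom. That is a statement conditional on the latent variables, and it does not say when the observations will lead the posterior to share an atom.

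The second line concerns data near a manifold. Mukhopadhyay et al. (2020) document the difficulties of conjugate Gaussian mixtures in that setting. Berenfeld et al. (2024) obtain contraction rates for specially designed priors when the data fill a tube that is not too thin. The third line concerns the marginal likelihood of Dirichlet process mixtures. Hairault et al. (2022) bound it when the truth is a finite mixture, and Rajkowski (2019) gives a variational description of the most probable partition when the component covariance is known. Bounds on marginal likelihoods usually compare the model with the true likelihood. For data on a curve there is no true Lebesgue likelihood, and we know of no previous expansion in that case.

We obtain one that includes the term of order $n$, which is the term that decides the clustering. The expansion contains a constant defined by a variational problem on a parabola. That constant cancels from every Bayes factor, and what remains is the deterministic information bottleneck criterion of Strouse and Schwab (2017), with trade-off parameter $3/2$ or $7/2$ according to the prior. A link between bottleneck criteria and multinomial mixture likelihoods was noted by Slonim and Weiss (2002); here the parameter is set by the geometry of a curve. Our proof borrows the localization and scaling argument of high-resolution quantization (Zador, 1982; Graf and Luschgy, 2000) and the fractional moment method for random partition functions (see Derrida et al., 2009).

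Section 2 describes the model and the assumptions. Section 3 gives the expansion of the marginal likelihood, and Section 4 derives the posterior clustering. Section 5 works out two examples and Section 6 is a discussion. The longer proofs are in the appendices.

## 2. MIXTURE MODELS FOR NOISE-FREE CURVES

**2.1. The nested Dirichlet process mixture.** We observe $z_i=(x_i,y_i)\in\mathbb R^2$ for $i=1,\dots,n$, where observation $i$ belongs to the known curve $j(i)\in\{1,\dots,J\}$. The model is

$$
\begin{aligned}
z_i&\sim \mathrm N_2(\theta_i,\Sigma_i), & (\theta_i,\Sigma_i)&\sim H_{j(i)},\\
\{H_1,\dots,H_J\}&\sim \mathrm{nDP}(\alpha,\beta,H_0), & H_0&=\mathrm N_2(\theta\mid\theta_0,\Sigma/\kappa)\,\mathrm{IW}(\Sigma\mid\nu,\Psi).
\end{aligned}\tag{1}
$$

That is, a partition $\mathcal P$ of the curves into *groups* is drawn from the Chinese restaurant process with parameter $\alpha$. Each group receives an independent $\mathrm{DP}(\beta H_0)$ mixing distribution. Curves in one group therefore have the same joint density and the same regression function.

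The precisions $\alpha,\beta$ have independent gamma priors, and $\nu\ge3$ is fixed. We consider two treatments of $\lambda=(\theta_0,\kappa,\Psi)$.

- Under the *hierarchical prior*, its three entries have independent normal, gamma and Wishart priors, the last with $\gamma>2$ degrees of freedom. This is the model of Rodríguez et al. (2009), who use $\nu=\gamma=3$.
- Under the *fixed prior*, $\lambda$ is a constant.

The following quantities are used throughout.

| Prior | $h$ | $M=nh$ | $r$ | $a=2/(2r+1)$ |
|---|---|---|---|---|
| hierarchical | $(\log n)/n$ | $\log n$ | $0$ | $2$ |
| fixed | $n^{-1/5}$ | $n^{4/5}$ | $2$ | $2/5$ |

**2.2. Sampling assumptions.** The number $J$ is fixed, and curve $j$ has $n_j$ observations with $n_j/n\to p_j>0$. The predictors are independent, $x_i$ has density $g_{j(i)}$ on $[0,1]$, and $y_i=f_{j(i)}(x_i)+\xi_i$. We assume that a finite set $D\supset\{0,1\}$ cuts $[0,1]$ into open intervals, called *pieces*, on each of which:

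1. every $f_j$ is $C^2$, with $c\operatorname{dist}(x,D)^k\le|f_j''(x)|\le C$ for some $c,C,k>0$;
2. every $g_j$ is bounded and continuous, and is either positive or identically zero;
3. any two of the functions $f_j$ are either equal everywhere or different everywhere.

Jumps, crossings and inflection points of finite order are allowed. Straight segments are not. Except in Theorem 4 and its proof, the errors are independent of the predictors and satisfy

$$\max_i|\xi_i|=o_P(h^2).\tag{2}$$

The main case is $\xi_i=0$.

An *arc* is the graph of one of the functions over a piece. Let $\mathcal C$ be the union of the arcs, and let $\int_{\mathcal C}\cdot\,dx$ denote the sum of the integrals over the distinct arcs. At $z=(x,y)\in\mathcal C$, write $f',f''$ for the derivatives of the arc through $z$. For a group $T$ put

$$g_T(z)=\sum_{j\in T}p_jg_j(x)\,1\{y=f_j(x)\},\qquad p_T=\sum_{j\in T}p_j.$$

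Finally, let $\chi=\nu+3$ under the hierarchical prior. Under the fixed prior let

$$\chi(z)=\tfrac12\,\mathbf v^\top\{\Psi+\kappa(z-\theta_0)(z-\theta_0)^\top\}\mathbf v,\qquad \mathbf v=(-f',1)^\top .$$

**2.3. A limiting problem on the parabola.** A *component* is a triple $(w,\theta,\Sigma)$ with $w>0$. Its conditional variance is $\tau^2=|\Sigma|/\Sigma_{11}$. For a finite family $\mathcal G$ of components, let $F_{\mathcal G}=e\sum_{\mathcal G}w\,\phi(\cdot\mid\theta,\Sigma)$, where $\phi$ is the bivariate normal density. For numbers $g,\chi>0$ and $b\ne0$, define

$$U_L(g,b,\chi)=\sup_{\mathcal G}\Big\{g\int_0^L\log F_{\mathcal G}(u,bu^2/2)\,du-\sum_{\mathcal G}(w+\chi\tau^{-r})\Big\},\qquad V_r=\sup_{L>0}\frac{U_L(1,1,1)}L .$$

**Proposition 1.** *Both $\lim_{L\to\infty}U_L(g,b,\chi)/L$ and $\sup_L U_L(g,b,\chi)/L$ equal*

$$\Phi(g,b,\chi)=g\Big\{V_r+(1+a)\log g-\frac a2\log|b|-a\log\chi\Big\}.$$

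*Proof.* The shear $(u,v)\mapsto(u+u_0,\;v+bu_0u+bu_0^2/2)$ preserves the parabola, area and $\tau$. Placing two families side by side therefore shows that $U_L$ is superadditive in $L$. It is bounded below on bounded intervals, so the limit equals the supremum by Fekete's lemma.

Now let $s^{2r+1}=\chi/(g|b|^r)$. Transforming a family by $(u,v)\mapsto(su,bs^2v)$ and $w\mapsto gsw$ gives

$$U_{sL}(g,b,\chi)=gs\big[U_L(1,1,1)+L\log\{g/(|b|s^2)\}\big].$$

Divide by $sL$ and use $1-ar=a/2$. $\square$

We set $\Phi(0,b,\chi)=0$. Finiteness of $V_r$ is part of Proposition 2.

## 3. THE MARGINAL LIKELIHOOD

**3.1. Expansion to linear order.** Let $\mathcal E(\mathcal P)$ be the marginal likelihood given the grouping $\mathcal P$. By the partition formula for Dirichlet process mixtures (Lo, 1984),

$$\mathcal E(\mathcal P)=\int\prod_{T\in\mathcal P}\frac{\Gamma(\beta)}{\Gamma(\beta+n_T)}\sum_\rho\prod_{B\in\rho}\beta\,(m-1)!\,\mathrm{ML}_\lambda(B)\;\pi(d\lambda,d\beta).\tag{3}$$

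Here $n_T=\sum_{j\in T}n_j$, and $\rho$ runs over partitions of the observations into *blocks*, each contained in one group. We always write $m=|B|$, and $\mathrm{ML}_\lambda(B)=\int\prod_{i\in B}\phi(z_i\mid\theta,\Sigma)\,dH_0$.

Let $\beta_n$ be a sequence with $n/\log^2n\le\beta_n\le Cn$. Let $t$ be a continuous function on $[0,1]$ with $|t|\le1/8$; under the fixed prior we take $t=0$. With $\bar x_B$ the mean predictor in $B$, define

$$W_\lambda(B)=\beta_n\,n^{t(\bar x_B)}\Big(\frac{eh^2}n\Big)^m(m-1)!\,\mathrm{ML}_\lambda(B),\qquad \mathcal Z=\int\sum_\rho\prod_{B\in\rho}W_\lambda(B)\,\pi(d\lambda).$$

**Proposition 2.** *Under the assumptions of Section 2, $V_r$ is finite and, in probability,*

$$\frac1n\log\mathcal Z\to\sum_{T\in\mathcal P}\int_{\mathcal C}\Phi(g_T,f'',\chi-t)\,dx .$$

The proof occupies Appendices A–C.

**Theorem 1.** *Under the assumptions of Section 2, for either prior and every $\mathcal P$,*

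$$\log\mathcal E(\mathcal P)=2n\log\frac1h+n\sum_{T\in\mathcal P}\Big\{\int_{\mathcal C}\Phi(g_T,f'',\chi)\,dx-p_T\log p_T\Big\}+o_P(n).$$

*Proof.* For an upper bound in (3), use $\Gamma(\beta)/\Gamma(\beta+n_T)\le1/\{\beta(n_T-1)!\}$ and the gamma moment bound $\mathbb E\beta^l\le(Cn)^l$ for $0\le l\le n$.

For a lower bound, restrict $\beta$ to the unit interval starting at $n/\log^2n$. This interval has prior probability $e^{-o(n)}$, and on it $\Gamma(\beta+n_T)/\Gamma(\beta)\le n_T!\,e^{\beta(1+\log n)}=n_T!\,e^{o(n)}$.

Hence $\mathcal E(\mathcal P)$ lies between two quantities of the form

$$e^{o(n)}\,\frac{(n/e)^n}{\prod_Tn_T!}\;h^{-2n}\,\mathcal Z,\tag{4}$$

with $t=0$ and two choices of $\beta_n$. Apply Stirling's formula and Proposition 2. $\square$

**3.2. Number and placement of the components.** The function $t$ lets us count the occupied components locally.

**Theorem 2.** *Under the assumptions of Section 2 and the hierarchical prior, let $\bar g=\sum_jp_jg_j$. For every continuous $\psi$ and every $\epsilon>0$, the posterior probability that*

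$$\Big|\frac{\log n}n\sum_{B\in\rho}\psi(\bar x_B)-\frac2{\nu+3}\int_0^1\psi\,\bar g\,dx\Big|>\epsilon$$

*tends to zero in probability. In particular, the number of occupied components is asymptotic to $2n/\{(\nu+3)\log n\}$.*

*Proof.* The comparison (4) remains valid when each block in (3) is multiplied by $n^{t(\bar x_B)}$. By Proposition 2, the posterior expectation of $\prod_Bn^{t(\bar x_B)}$ given any $\mathcal P$ is

$$\exp\Big\{-2n\int_0^1\bar g\log\Big(1-\frac t{\nu+3}\Big)dx+o_P(n)\Big\}.$$

Take $t=\pm s\psi$ with $s$ small and apply Markov's inequality. $\square$

*Remark 1.* The limiting density of components does not involve the functions $f_j$. The model allots one component per $\frac12(\nu+3)\log n$ observations everywhere, whatever the curvature.

## 4. POSTERIOR CLUSTERING

**4.1. The limiting criterion.** Draw a curve $j$ with probability $p_j$, draw $X\sim g_j$, and put $Z=(X,f_j(X))$. Let $T$ be the group of $\mathcal P$ that contains $j$. Writing $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information, define

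$$\mathcal L(\mathcal P)=\mathrm{Ent}(T)-\Big(1+\frac1a\Big)I(T;Z).$$

This is the criterion of Strouse and Schwab (2017). The coefficient $1+1/a$ is $3/2$ for the hierarchical prior and $7/2$ for the fixed prior.

**Theorem 3.** *Under the assumptions of Section 2, for either prior and every $\mathcal P$,*

$$\frac1n\log\Pi(\mathcal P\mid z_1,\dots,z_n)\to-a\Big\{\mathcal L(\mathcal P)-\min_{\mathcal Q}\mathcal L(\mathcal Q)\Big\}$$

*in probability. In particular, the posterior concentrates on the minimizers of $\mathcal L$.*

*Proof.* The function $g_\bullet=\sum_Tg_T$ does not depend on $\mathcal P$, and $g_T/g_\bullet$ is the conditional probability of $T$ given $Z$. Thus

$$\sum_T\int_{\mathcal C}g_T\log g_T\,dx=\int_{\mathcal C}g_\bullet\log g_\bullet\,dx-\mathrm{Ent}(T\mid Z).$$

The other terms of $\Phi$ are linear in $g_T$, so their sum over groups does not depend on $\mathcal P$ either. By Theorem 1, up to a term common to all groupings,

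$$n^{-1}\log\mathcal E(\mathcal P)=\mathrm{Ent}(T)-(1+a)\,\mathrm{Ent}(T\mid Z)+o_P(1)=-a\mathcal L(\mathcal P)+o_P(1).$$

There are finitely many groupings, each with a fixed positive prior probability. $\square$

**Corollary 1.** *Suppose in addition that the curves have a common design density, all coincide on a set of design probability $\omega$, and are pairwise different elsewhere. Let $\omega^*=1/3$ for the hierarchical prior and $\omega^*=5/7$ for the fixed prior. If $\omega>\omega^*$, the posterior probability that all curves form one group tends to one. If $\omega<\omega^*$, the posterior probability that all are separate tends to one. For $J=2$,*

$$\frac1n\log\frac{\Pi(H_1=H_2\mid z_1,\dots,z_n)}{\Pi(H_1\ne H_2\mid z_1,\dots,z_n)}\to\Big(\frac\omega{\omega^*}-1\Big)(-p_1\log p_1-p_2\log p_2).$$

*All limits are in probability.*

*Proof.* On the shared part $Z$ carries no information about $j$, and elsewhere it determines $j$. Hence $\mathrm{Ent}(T\mid Z)=\omega\,\mathrm{Ent}(T)$ and $a\mathcal L=\{(1+a)\omega-1\}\mathrm{Ent}(T)$. Finally, $\omega^*=1/(1+a)$. $\square$

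*Remark 2.* For $\omega^*<\omega<1$ the posterior is inconsistent: it becomes certain that the regression functions are equal. The threshold does not depend on how far apart the curves are where they differ, on the proportions $p_j$, or on the values of the hyperparameters.

*Remark 3.* The thresholds have a simple interpretation for two equal samples. On the shared part, pooling doubles the number of observations, allows thinner components, and gains $a\log2$ per observation. Elsewhere each observation must choose between two arcs and loses $\log2$. The effects balance when $a\omega=1-\omega$.

The opposite error does not occur, whatever other curves are present.

**Corollary 2.** *Under the assumptions of Section 2, if $f_j=f_{j'}$ and $g_j=g_{j'}$, then $\Pi(H_j=H_{j'}\mid z_1,\dots,z_n)\to1$ in probability.*

*Proof.* Suppose $\mathcal P$ puts $j$ and $j'$ in different groups. Send a fraction $s$ of their combined mass at random to the first group and the rest to the second. The law of $Z$ is unchanged, and the conditional law of $T$ given $Z$ is affine in $s$. So $I(T;Z)$ is convex in $s$, while $\mathrm{Ent}(T)$ is strictly concave. Thus $\mathcal L$ is strictly concave in $s$. Since $\mathcal P$ corresponds to an interior value, one of the groupings at $s=0,1$ is strictly better. $\square$

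**4.2. The critical noise level.** The order $h^2$ in (2) cannot be enlarged.

**Theorem 4.** *Keep the assumptions of Section 2 except (2). Let $\xi_i=\sigma_n\varepsilon_i$, where the $\varepsilon_i$ are independent of the predictors and i.i.d. with a bounded, compactly supported density. Suppose $\sigma_n\to0$ and $\sigma_n/h^2\to\infty$. If the noise-free laws of curves $j$ and $j'$ differ, then $\Pi(H_j=H_{j'}\mid z_1,\dots,z_n)\to0$ in probability.*

*Proof.* Let $p_0$ be the true density of the whole sample. Choose a bounded Lipschitz function whose means under the two noise-free laws differ. Let $E$ be the event that its two sample averages differ by more than half that gap. Then $E$ has true probability tending to one.

Under any grouping $\mathcal P$ that joins $j$ and $j'$, Hoeffding's inequality gives $E$ probability at most $2e^{-cn}$. Therefore $\mathbb E\{1_E\,\mathcal E(\mathcal P)/p_0\}\le2e^{-cn}$, and $\mathcal E(\mathcal P)\le p_0e^{-cn/2}$ with probability tending to one. Appendix B.2 shows that, for every $\zeta>0$, the grouping into single curves has marginal likelihood at least $p_0e^{-\zeta n}$ with probability tending to one. $\square$

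Thus the false mergers of Corollary 1 occur for $\sigma_n\ll h^2$ and not for $h^2\ll\sigma_n\ll1$. The critical order is $(\log n/n)^2$ for the hierarchical prior and $n^{-2/5}$ for the fixed prior.

## 5. AN ILLUSTRATION: PROFILES THAT AGREE AT DEPTH

Let $x$ represent depth, sampled uniformly, and consider

$$f_1(x)=e^{-x},\qquad f_2(x)=e^{-x}+c\,(x_*-x)_+^3,\qquad c>0,\quad 0<x_*<1.$$

The second profile has a warm surface layer of thickness $x_*$, and $\omega=1-x_*$. For every $c$, the hierarchical prior merges the profiles when $x_*<2/3$, and the fixed prior does so when $x_*<2/7$. For $x_*=1/2$ and equal sample sizes, the posterior odds of a merger are $2^{\,n/2+o_P(n)}$ under the first prior and $2^{-3n/10+o_P(n)}$ under the second.

Rodríguez et al. (2009) point out a different risk: equal functions may be separated because their designs differ. Theorem 3 quantifies this. Observe one curve twice, with equal sample sizes and uniform designs on $[0,1]$ and $[0,l]$. For the grouping that separates the samples,

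$$\mathrm{Ent}(T\mid Z)=\tfrac12\{(1+l)\log(1+l)-l\log l\}.$$

The samples are merged when this exceeds $(\log2)/(1+a)$ and separated when it is smaller. The critical value of $l$ is about $0.16$ for the hierarchical prior and $0.53$ for the fixed prior.

## 6. DISCUSSION

On exact data, a Gaussian mixture improves its likelihood by making its components thinner, and more observations allow thinner components. This reward for pooling has the same order as the evidence that two curves differ. We have computed both. Learning the baseline measure multiplies the reward by five and lowers the overlap needed for a false merger from $5/7$ to $1/3$. Theorem 4 gives a remedy: adding a small amount of noise, of order larger than $h^2$, prevents false mergers.

The results are asymptotic and assume random designs, so they make no claim about any particular data set. We have not resolved ties in $\mathcal L$, including $\omega=\omega^*$, or noise of exact order $h^2$. We also do not evaluate $V_r$, or treat straight segments or vector-valued predictors and outcomes.

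## APPENDIX A. NOTATION AND PRELIMINARY ESTIMATES

Constants $c,C$ may change from line to line, and "whp" means with probability tending to one. In proving Proposition 2 we condition on the errors, and so take them to be deterministic with $\max|\xi_i|=o(h^2)$. We write $\chi_t=\chi-t$, which is bounded above and away from zero, and $\mathrm{pen}(\mathcal G)=\sum_{\mathcal G}(w+\chi_t\tau^{-r})$.

**A.1. Block weights.** Let $\bar z_B$ be the mean of a block and $S_B=\sum_{i\in B}(z_i-\bar z_B)(z_i-\bar z_B)^\top$. Put

$$A_B=\Psi+S_B+\frac{\kappa m}{\kappa+m}(\bar z_B-\theta_0)(\bar z_B-\theta_0)^\top,\qquad G_\lambda(B)=\frac\kappa{\kappa+m}\Big(\frac{|\Psi|}{|A_B|}\Big)^{\nu/2}\le1 .$$

Both $S_B$ and $A_B$ increase with $B$ in the positive semidefinite order. Conjugacy gives

$$\mathrm{ML}_\lambda(B)=\frac{\Gamma(\nu+m-1)}{(2\pi)^m\,\Gamma(\nu-1)}\,G_\lambda(B)\,|A_B|^{-m/2}.$$

By Stirling's formula,

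$$W_\lambda(B)=(2m)^{O(1)}\,\beta_n\,n^{t(\bar x_B)}\,G_\lambda(B)\Big(\frac{h^2m/n}{2\pi e\,|A_B/m|^{1/2}}\Big)^m .\tag{5}$$

Let $q_\lambda(\theta,\Sigma)=\frac12\operatorname{tr}(\Psi\Sigma^{-1})+\frac\kappa2(\theta-\theta_0)^\top\Sigma^{-1}(\theta-\theta_0)$. The last factor of (5) equals

$$\max_{w,\theta,\Sigma}\;e^{-Mw-q_\lambda(\theta,\Sigma)}\prod_{i\in B}e\,w\,h^3\phi(z_i\mid\theta,\Sigma).\tag{6}$$

The maximum is attained at $w=m/M$, $\theta=(m\bar z_B+\kappa\theta_0)/(m+\kappa)$ and $\Sigma=A_B/m$. When $S_B$ is nonsingular, the same identity holds with $S_B$ for $A_B$, $\bar z_B$ for the maximizing $\theta$, and $q_\lambda=0$.

**A.2. Counts.** A sum $N$ of independent indicators satisfies $\mathbb P(N\ge l)\le(e\,\mathbb EN/l)^l$. Since $M\ge\log n$, a union bound over a grid gives two facts.

- Whp, every interval of length $h$ contains at most $CM$ predictors.
- For each $\epsilon_1>0$ there is $\epsilon_2>0$ such that, whp, every interval of length $\epsilon_2h$ contains at most $\epsilon_1M$ predictors.

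**A.3. Cells.** Fix $L$ and cut each piece into windows of length $Lh$, the last possibly shorter. A *cell* consists of a group $T$, an arc on which $g_T>0$, and a window under that arc. It contains the observations in the window from those curves of $T$ that follow the arc. There are $O(n/M)$ cells.

If $x_0$ is the left end of the window, the cell has local coordinates

$$u=(x-x_0)/h,\qquad v=\{y-f(x_0)-f'(x_0)(x-x_0)\}/h^2,$$

with one-sided limits used at points of $D$. In these coordinates $h^3\phi(z\mid\theta,\Sigma)$ becomes a normal density. We describe the components of a cell by their local parameters, and evaluate $g_T$, $f''$ and $\chi_t$ at $x_0$.

Under the fixed prior $h^{-4}=M$. Writing the normal density as a marginal times a conditional density shows that, uniformly for local parameters in a compact set,

$$q_\lambda=M\{\chi\tau^{-2}+o(1)\}.\tag{7}$$

Let $\mathcal F$ be a family of functions that is bounded and equicontinuous on compact sets. Uniformly over cells at a fixed positive distance from $D$,

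$$\mathbb E\sup_{\psi\in\mathcal F}\Big|\frac1M\sum_{i\in\text{cell}}\psi(u_i,v_i)-g_T\int_0^L\psi(u,f''u^2/2)\,du\Big|\to0 .\tag{8}$$

For a single $\psi$, the mean converges by continuity and (2), and the variance is $O(1/M)$. A finite uniform net of $\mathcal F$ then gives (8).

## APPENDIX B. LOWER BOUNDS

**B.1. The lower bound in Proposition 2.** Under the hierarchical prior, restrict $\lambda$ to

$$\Lambda_n=\{\|\theta_0\|\le1,\ h^4\le\kappa\le2h^4,\ h^4\mathrm{Id}\preceq\Psi\preceq2h^4\mathrm{Id}\},$$

which has prior probability at least $n^{-C}$.

Give each cell a family $\mathcal G$ of boundedly many components, with local parameters in a fixed compact set. Whp, for every block $B$ inside a cell and every component of that cell,

$$W_\lambda(B)\ge\exp\{-M(w+\chi_t\tau^{-r})-o(M)\}\prod_{i\in B}e\,w\,\phi(u_i,v_i\mid\theta,\Sigma).$$

Under the fixed prior this follows from (5)–(7), because $G_\lambda\ge n^{-C}=e^{-o(M)}$. Under the hierarchical prior we have $q_\lambda=O(1)$, $m=O(M)$ and $|A_B|\le Cm^2h^6$. Hence $G_\lambda(B)\ge n^{-\nu-4-o(1)}$ and $\beta_nn^tG_\lambda(B)\ge e^{-M\chi_t-o(M)}$.

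Expand $\prod_{i\in\text{cell}}F_{\mathcal G}(u_i,v_i)$ as a sum over assignments of observations to components. Each partition of the cell arises from at most $|\mathcal G|!$ assignments, and unused components have positive penalty. Therefore

$$\log\mathcal Z\ge\sum_{\text{cells}}\Big\{\sum_{i\in\text{cell}}\log F_{\mathcal G}(u_i,v_i)-M\,\mathrm{pen}(\mathcal G)\Big\}-o(n).\tag{9}$$

Fix $d>0$ and a real number $V'<V_r$, and let $\Phi'$ be $\Phi$ with $V'$ in place of $V_r$. Choose $L_0$ and a family whose value in the definition of $U_{L_0}(1,1,1)$ exceeds $V'L_0$. In cells at distance at least $d$ from $D$, rescale and repeat this family as in Proposition 1. The resulting value is at least $L\Phi'-C_d$, where $C_d$ does not depend on $L$.

In the other cells, use one component of unit weight for each stretch of length $h$, namely the standard normal in local coordinates based at that stretch. There $F_{\mathcal G}\ge c$ at all observations, so these cells contribute at least $-Cdn$ to (9).

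Apply (8) and pass to the limit in the Riemann sum. Letting $L\to\infty$, then $d\to0$, then $V'\uparrow V_r$ proves the lower bound. If $V_r$ were infinite, this would show that $n^{-1}\log\mathcal Z\to\infty$ in probability.

**B.2. Completion of the proof of Theorem 4.** Let $\varphi$ be the error density and $\varphi_0(u,v)=1_{[0,1]}(u)\varphi(v)$. There is a finite normal mixture $\varphi^*$ with $\int\varphi_0\log(\varphi_0/\varphi^*)<\zeta/2$. To obtain one, convolve $\varphi_0$ with a narrow normal, mix in a small multiple of the standard normal, and approximate uniformly on compact sets by a finite mixture. Bounded convergence controls the divergence.

Choose $h'$ with $h\ll h'\ll\sqrt{\sigma_n}$, and cut each piece into windows $\mathcal I$ with lengths in $[h',2h']$. For curve $j$ and a window with left end $x_0$, use the coordinates

$$u=(x-x_0)/|\mathcal I|,\qquad v=\{y-f_j(x_0)-f_j'(x_0)(x-x_0)\}/\sigma_n .$$

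Then $v_i=\varepsilon_i+o(1)$ uniformly. Place a copy of $\varphi^*$ in each window of positive design probability, scaling its weights so that $M\sum w=n_j\int_{\mathcal I}g_j$.

There are $O(1/h')=o(n/M)$ components. Restrict to $\Lambda_n$ in the hierarchical case. Each component then has $q_\lambda=O(M)$, and each block has $G_\lambda\ge n^{-C}$. Expanding over assignments as in B.1 and using (4)–(6) gives, for the grouping into single curves,

$$\mathcal E\ge e^{-o(n)}\prod_i\tilde g_{j(i)}(x_i)\,\varphi^*(u_i,v_i)/\sigma_n ,$$

where $\tilde g_j$ is the average of $g_j$ over each window. The $\tilde g_j$ are bounded and converge to $g_j$ almost everywhere. Hence $\int\tilde g_j\log\tilde g_j\to\int g_j\log g_j$, the variables $\log\tilde g_j(x_i)$ have bounded second moments, and the law of $(u_i,v_i)$ converges to $\varphi_0$. Since $p_0=\prod_i g_{j(i)}(x_i)\varphi(\varepsilon_i)/\sigma_n$, the law of large numbers gives $\mathcal E\ge p_0e^{-\zeta n}$ whp. $\square$

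## APPENDIX C. THE UPPER BOUND

We sort blocks by size and shape, remove the hyperparameters, dispose of the irregular blocks, and then localize the rest.

**C.1. Four kinds of blocks.** Let $s_B^2$ be the variance of the predictors in $B$, and $\tau_B^2$ the mean squared residual from the least squares line, both with divisor $m$. Put $X_B=(n/m)s_B$ and $Y_B=(n/m)^2\tau_B$. Then $|S_B/m|=s_B^2\tau_B^2$ and

$$\frac{h^2m/n}{|S_B/m|^{1/2}}=\frac{(M/m)^2}{X_BY_B}.\tag{10}$$

Fix constants $\eta,d>0$, $R>1$ and $0<\epsilon\le1/16$, to be chosen in C.4.

- A block is *small* if $m\le\eta M$.
- A block that is not small is *diffuse* if $m>RM$, or $X_B>R$, or $Y_B>R^2$.
- A remaining block is an *edge* block if $\operatorname{dist}(\bar x_B,D)<d$, and is *regular* otherwise.

**Lemma 1.** *Whp, every regular block has $s_B\asymp h$ and $\tau_B\asymp h^2$, with constants not depending on $L$. It can be attached to a cell of its group, with window containing $\bar x_B$, so that its local mean and covariance lie in a fixed compact set of nondegenerate parameters. It contains two observations on the arc of that cell whose predictors are at distance $\asymp h$.*

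*Proof.* By definition $s_B\le R^2h$ and $\tau_B\le R^4h^2$. By Chebyshev's inequality, half the observations in $B$ have both $|x_i-\bar x_B|\le2s_B$ and absolute residual at most $2\tau_B$. At least $\eta M/(2J)$ of these come from one curve, and hence from one arc. We attach $B$ to that arc.

By A.2, three of these observations have predictors at mutual distance at least $ch$. Thus $s_B\ge ch$. The second divided difference of their residuals is $f''/2+o(1)$, and is also $O(\tau_B/h^2)$, so $\tau_B\ge ch^2$. In local coordinates the least squares line passes within bounded vertical distance of these three bounded, separated points. Its coefficients are therefore bounded. $\square$

To a regular block we associate a component. Under the fixed prior it is the maximizer in (6), and under the hierarchical prior it is $(m/M,\bar z_B,S_B/m)$. In the first case the mean and covariance differ from $\bar z_B$ and $S_B/m$ by $O(1/m)=O(h^4)$, and the covariance only increases. In both cases the local parameters therefore lie in a compact set.

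Let $F_B(z)=e\,w\,h^3\phi(z\mid\theta,\Sigma)$ for this component. With constants not depending on $L$,

$$F_B(z)\le C\exp\{-c(x-\bar x_B)^2/h^2\}.\tag{11}$$

For regular blocks, with $\tau$ measured in local coordinates, define

$$W^*(B)=\exp\{-M(w+\chi_t\tau^{-r})+(\nu+3)\epsilon M\}\prod_{i\in B}F_B(z_i).$$

For the other blocks define, with $C_0$ a large constant and $Y_B^0=1$,

$$\overline W(B)=C_0^m\,n^{-3/4}(M/m)^{2m}X_B^{-m}Y_B^{2-m}.\tag{12}$$

There are two exceptions to (12). Under the hierarchical prior, singletons get $\overline W=1/n$. Under the fixed prior, small blocks keep $\overline W=W_\lambda$.

**C.2. Removing the hyperparameters.**

**Lemma 2.** *Whp, simultaneously for all $\rho$ and all $\lambda$ allowed by the prior,*

$$\prod_{B\in\rho}W_\lambda(B)\le e^{o(n)}\max(1,|\Psi|^{-1/2})\prod_{B\text{ regular}}W^*(B)\prod_{B\text{ not regular}}\overline W(B).$$

*Proof. Step 1: general position.* On a piece, for a unit vector $\mathbf e$ and $\theta_0=(\theta_{0x},\theta_{0y})$, consider

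$$\varphi_1(x)=\mathbf e^\top\{(x,f(x))-\theta_0\},\qquad\varphi_2(x)=\frac{f(x)-\theta_{0y}-f'(x)(x-\theta_{0x})}{1+|\theta_{0x}|}.$$

If the second coordinate of $\mathbf e$ is small, $\varphi_1'$ is bounded away from zero. Otherwise $\varphi_1'$ is monotone and $|\varphi_1'(x)|\ge c|x-x^*|^{k+1}$ for some $x^*$. Also,

$$|\varphi_2'(x)|=|f''(x)|\,\frac{|x-\theta_{0x}|}{1+|\theta_{0x}|}\ge c\operatorname{dist}(x,D\cup\{\theta_{0x}\})^{k+1}.$$

Hence each set $\{|\varphi_l|\le s\}$ is covered by boundedly many intervals of length $O(s^{1/(k+2)})$, uniformly in $\mathbf e$ and $\theta_0$. In particular, an observation falls in a given strip of width $s$ with probability $O(s^{1/(k+2)})$.

Whp all predictors are $n^{-3}$ apart. Conditioning on all but one observation and taking a union bound then shows that, whp,

$$|\det(z_i-z_{i'},\,z_l-z_{l'})|\ge n^{-C}\quad\text{for all distinct pairs }\{i,i'\},\{l,l'\}.\tag{13}$$

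The pairs may overlap. Thus $|S_B|\ge n^{-C}$ and $Y_B\ge n^{-C}$ whenever $m\ge3$.

This settles the fixed prior. For regular blocks use (5)–(7). For diffuse and edge blocks use (5), (10), $A_B\succeq S_B$ and $m\gg\log n$. The remaining steps concern the hierarchical prior.

*Step 2: exceptional observations.* Let $\mathbf e_1,\mathbf e_2$ be orthonormal eigenvectors of $\Psi$. We claim that there is $\epsilon'>0$ such that, whp, for every $\lambda$ one can discard $O(n^{1-\epsilon'})$ observations so that those remaining satisfy, for $l=1,2$ and $i\ne i'$,

$$|\mathbf e_l^\top(z_i-z_{i'})|\ge n^{-1-\epsilon},\qquad|\mathbf e_l^\top(z_i-\theta_0)|\ge n^{-\epsilon},\qquad|\varphi_2(x_i)|\ge n^{-\epsilon}.\tag{14}$$

The last two conditions follow from Step 1 and A.2.

For the first, fix $\mathbf e$ and let $N_{\mathbf e}$ be the least number of deletions that leaves the projections $\mathbf e^\top z_i$ separated by $2n^{-1-\epsilon}$. The expected number of observations with $|\varphi_1'(x_i)|\le n^{-\epsilon/2}$ is $O(n^{1-\epsilon/(2k+2)})$. On the complement, each projection has density $O(n^{\epsilon/2})$, so the expected number of close pairs is $O(n^{1-\epsilon/2})$. This bounds $\mathbb EN_{\mathbf e}$.

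Changing one observation changes $N_{\mathbf e}$ by at most one. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb P(N_{\mathbf e}>\mathbb EN_{\mathbf e}+n^{2/3})\le e^{-2n^{1/3}}$. A union bound over an $n^{-2}$-net of directions proves the claim.

*Step 3: blocks with no discarded observation.* Put $\Omega=(1+1/\kappa)\Psi$ and $Q_i=(z_i-\theta_0)^\top\Omega^{-1}(z_i-\theta_0)$. For a singleton,

$$\mathrm{ML}_\lambda(\{i\})=C|\Omega|^{-1/2}(1+Q_i)^{-(\nu+1)/2}.\tag{15}$$

By (14) and the arithmetic–geometric mean inequality, $|\Omega|^{1/2}Q_i\ge2n^{-2\epsilon}$. Hence $\mathrm{ML}_\lambda\le Cn^{2\epsilon}$ and $W_\lambda\le1/n$.

For $m\ge2$, let $\Delta$ be the difference between the rightmost and leftmost observations, so that $\|\Delta\|\ge2s_B$. Then

$$|A_B|\ge\tfrac12|\Psi|\,\Delta^\top\Psi^{-1}\Delta\ge|\Psi|^{1/2}|\mathbf e_1^\top\Delta|\,|\mathbf e_2^\top\Delta|\ge|\Psi|^{1/2}s_B\,n^{-1-\epsilon},$$

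and consequently

$$G_\lambda(B)\le|\Psi|/|A_B|\le n^{2+2\epsilon}|A_B|/s_B^2 .\tag{16}$$

Insert this in (5). The resulting power of $|A_B|$ is nonpositive, so $A_B$ may be replaced by $S_B$. This gives

$$W_\lambda(B)\le C^mn^{-1+t+2\epsilon}(M/m)^{2m}X_B^{-m}Y_B^{2-m},$$

which is at most (12).

For a regular block we need a sharper bound. Let $z_i,z_{i'}$ be the two observations from Lemma 1. Their chord has slope $f'(x_i)+O(h)$, so the last condition in (14) gives $|\det(z_{i'}-z_i,\,z_i-\theta_0)|\ge n^{-1-\epsilon}$. Therefore

$$|A_B|\ge|A_{\{i,i'\}}|\ge\frac\kappa{\kappa+2}\,n^{-2-2\epsilon}.$$

Combining this with the second inequality in (16) and $s_B\ge1/n$ yields

$$G_\lambda(B)\le n^{2+2\nu+(\nu+2)\epsilon}|A_B|^{1+\nu/2}.$$

Since $m\ge\nu+2$ for large $n$, we may again insert this in (5) and replace $A_B$ by $S_B$. Now $|S_B|=n^{-6+o(1)}$, so the factor preceding the $m$th power is at most

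$$n^{1+t+2+2\nu-6-3\nu+(\nu+2)\epsilon+o(1)}\le n^{-\chi_t+(\nu+3)\epsilon}.$$

The version of (6) for $S_B$ gives $W_\lambda(B)\le W^*(B)$.

*Step 4: the remaining blocks.* Call a block *special* if it contains a discarded observation. For $n>16$, every partition has five singletons, or seven pairs, or a larger block. Declare one such collection special as well. There are $O(n^{1-\epsilon'})$ special blocks, so a factor $n^C$ for each is harmless.

Put $\delta_\Psi=\min(1,|\Psi|)$ and $\delta_\Omega=\min(1,|\Omega|)\ge\delta_\Psi$. We bound the ratio of $W_\lambda(B)$ to $W^*(B)$ or $\overline W(B)$, up to a factor $n^C$. For $m\le2$ it suffices to bound $\mathrm{ML}_\lambda(B)$.

- If $m\ge3$, then (5), (10) and (13) bound the ratio by $G_\lambda(B)$, and hence by $\delta_\Psi^{3/2}$.
- By (13), all but two singletons have $Q_i\ge n^{-C}|\Omega|^{-1/2}$. By (15) and $\nu\ge3$, each of these has ratio at most $\delta_\Omega^{1/2}$. The other two have ratio at most $\delta_\Omega^{-1/2}$ each.
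- A pair with difference $\Delta$ has $\mathrm{ML}_\lambda\le C(|\Omega||\Psi|)^{-1/2}(1+\frac12\Delta^\top\Psi^{-1}\Delta)^{-5/2}$. By (13), all but one pair have $\Delta^\top\Psi^{-1}\Delta\ge n^{-C}|\Psi|^{-1/2}$, and so have ratio at most $\delta_\Psi^{1/4}$. The last has ratio at most $(\delta_\Omega\delta_\Psi)^{-1/2}$.

With $k_1$ special singletons, $k_2$ special pairs and $k_3$ larger special blocks, the product of the ratios is at most

$$e^{o(n)}\,\delta_\Omega^{-3/2+(k_1-2)_+/2}\;\delta_\Psi^{-1/2+(k_2-1)_+/4+3k_3/2}.$$

Since $k_1\ge5$, $k_2\ge7$ or $k_3\ge1$, this is at most $e^{o(n)}\delta_\Psi^{-1/2}$. $\square$

The factor $\max(1,|\Psi|^{-1/2})$ has finite prior mean. Indeed, $|\Psi|$ is a multiple of a product of independent chi-squared variables with $\gamma$ and $\gamma-1>1$ degrees of freedom.

**C.3. Irregular blocks.** We first truncate the weights. For $0<\delta<1$ put $\mu_i=\min\{1,|f_{j(i)}''(x_i)|/\delta\}$. Where (12) applies, let

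$$\widehat W(B)=\overline W(B)\min(1,X_B/\delta)^{3m}\prod_{i\in B}\mu_i^{5/2}.$$

In the two exceptional cases let $\widehat W=\overline W$.

**Lemma 3.** *For every $\zeta>0$ there is $\delta>0$, not depending on $\eta,R,d,\epsilon$, such that with probability at least $1-\zeta$ every family of disjoint blocks satisfies $\prod\overline W(B)\le e^{\zeta n}\prod\widehat W(B)$.*

*Proof.* Let $d_i$ be the distance from $x_i$ to the nearest other predictor, and let $d^*$ be a median of the $d_i$ in a block with $m\ge2$. The block contains at least $\max(2,m/2)$ predictors that are $d^*$-separated. Hence $s_B\ge md^*/12$, that is, $nd^*\le12X_B$. Half of the block has $d_i\le d^*$, so

$$\sum_B\log\frac{\overline W(B)}{\widehat W(B)}\le\sum_{i=1}^n\Big\{\frac52\log\frac1{\mu_i}+6\log^+\frac{12\delta}{nd_i}\Big\}.$$

We have $\mathbb P(nd_i\le s)\le Cs$, and $\log|f_j''|$ is integrable. The mean of each summand therefore tends to zero with $\delta$, uniformly in $n$. Apply Markov's inequality. $\square$

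**Lemma 4.** *For the weights derived from (12), with $C$ depending on $\delta$ but not on $\eta,R,d,\epsilon$,*

$$\sum_{|B|=m}\mathbb E\,\widehat W(B)^{2/5}\le C^mn^{9/10}(M/m)^{4m/5}.$$

*If $m\ge6$ and the expectation is restricted to $\{X_B>R\text{ or }Y_B>R^2\}$, the bound gains a factor $R^{-m/10}$.*

*Proof.* For every line $\ell$ and every $s>0$,

$$\mathbb E[\mu_i\,1\{|y_i-\ell(x_i)|\le s\}]\le C\sqrt s.\tag{17}$$

To see this, note that $\varphi=f+\xi_i-\ell$ has a monotone derivative on each piece. The integral of $|f''|$ over $\{|\varphi'|\le\sqrt s\}$ is at most $2\sqrt s$, and the set $\{|\varphi'|>\sqrt s,\ |\varphi|\le s\}$ has length at most $4\sqrt s$.

We next show that

$$\mathbb P(s_B\le s)\le C^ms^{m-1},\qquad\mathbb E\Big[1\{s_B\le s,\ \tau_B\le\tau\}\prod_{i\in B}\mu_i\Big]\le C^ms\min(s,\sqrt\tau)^{m-2}.\tag{18}$$

Take a union bound over the identities of the leftmost and rightmost observations. Their predictors must be within $2\sqrt m\,s$ of each other, which has probability at most $C\sqrt m\,s$.

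Given these two observations, we can list $O(\sqrt m)$ numbers, one of which, $x^\circ$, is within $s$ of $\bar x_B$. If $\tau_B\le\tau$, their residuals are at most $\sqrt m\,\tau$. We can then list $O(m)$ lines, one of which, $\ell$, is within $\tau$ of the least squares line over the range of the block. The other $m-2$ observations must satisfy

$$\sum(x_i-x^\circ)^2\le4ms^2,\qquad\sum\{y_i-\ell(x_i)\}^2\le4m\tau^2 .$$

Now $\mathbb Ee^{-(x_i-x^\circ)^2/s^2}\le Cs$, and (17) gives $\mathbb E[\mu_ie^{-\{y_i-\ell(x_i)\}^2/\tau^2}]\le C\sqrt\tau$. Applying the exponential Markov inequality to either sum proves (18).

Split the expectation in the lemma according to dyadic values $X$ of $X_B$ and, if $m\ge3$, $Y$ of $Y_B$. Using (18) and $\binom nm(m/n)^{m-1}\le e^mn$, we obtain the bound

$$C^mn^{7/10}(M/m)^{4m/5}\sum_{X,Y}X^{1-2m/5}\,Y^{-2(m-2)/5}\min(X,\sqrt Y)^{m-2}\min(1,X)^{6m/5}.$$

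The sum over $Y$ is dominated by $Y\asymp X^2$. It leaves $C\sum_XX^{(3-m)/5}\min(1,X)^{6m/5}$, which is also the expression for $m=2$. Since $X_B\le n$, this is $O(n^{1/5})$.

For $m\ge6$, the terms with $X>R$ sum to $O(R^{(3-m)/5})$. So do those with $X\le R$ and $Y>R^2$. Finally, $(3-m)/5\le-m/10$. $\square$

For a class of blocks and $K>0$, let $\Xi(K)$ be the sum of $\prod_BK^m\widehat W(B)$ over all families of disjoint blocks in that class. The class and weight of a block depend only on its own observations. By independence and subadditivity of $x\mapsto x^\vartheta$ for $0<\vartheta\le1$,

$$\mathbb E\,\Xi(K)^\vartheta\le\exp\sum_B\mathbb E\big[\{K^m\widehat W(B)\}^\vartheta;\ B\text{ in the class}\big].\tag{19}$$

If the sum on the right is $o(n)$, then $\Xi(K)\le e^{o(n)}$ whp. We verify this in four cases, with $K\ge2$ given.

*Small blocks, hierarchical prior.* Take $\vartheta=2/5$. Singletons contribute $O(n^{3/5})$. By Lemma 4 the others contribute at most $n^{9/10}M(CK/\eta)^{\eta M}$. Since $M=\log n$, this is $o(n)$ when $\eta$ is small.

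*Small blocks, fixed prior.* Take $\vartheta=1$. From $A_B\succeq S_B+c\,\mathrm{Id}$ we get $|A_B/m|^{1/2}\ge c\,m^{-1/2}(s_B+m^{-1/2})$. By (18), $\mathbb E(s_B+m^{-1/2})^{-m}\le C^m$. Since $h^2=M^{-1/2}$, (5) bounds the sum in (19) by $n\sum_{m\le\eta M}(CK\sqrt{m/M})^m$. For small $\eta$ this is $o(n)$ by dominated convergence.

*Diffuse blocks.* Take $\vartheta=2/5$. Lemma 4 gives the bound $n\sum_{m>\eta M}(CKR^{-1/10})^m$, which is $o(n)$ for large $R$.

*Edge blocks.* Lemma 4 with $M/m<1/\eta$ shows in the same way that $\Xi(1/K_1)\le e^{o(n)}$ whp, for a large $K_1$ that does not depend on $d$.

Half the observations of an edge block lie within $2d$ of $D$. So whp any family of disjoint edge blocks holds at most $Cdn$ observations.

For a set $\mathcal U$ of observations, let $\mathcal Z^*(\mathcal U)$ be the sum of $\prod W^*(B)$ over partitions of $\mathcal U$ into regular blocks, each within one group. Apply Lemmas 2 and 3, and sum first over the regular blocks with the others held fixed. With probability at least $1-\zeta-o(1)$,

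$$\mathcal Z\le e^{\zeta n+o(n)}\,(KK_1)^{Cdn}\,\max_{\mathcal U}K^{|\mathcal U|-n}\mathcal Z^*(\mathcal U).\tag{20}$$

**C.4. Regular blocks and conclusion.** Fix $\zeta>0$ and take $\delta$ from Lemma 3.

We choose $K$ first. Let $L_1\ge1$, and let $L$ be a multiple of $L_1$. To any family on $[0,L]$, add one component for each stretch of length $L_1$. It has unit weight, is centered on the parabola, follows the tangent, and has horizontal standard deviation $L_1$ and $\tau=L_1^2$. The added components contribute at least $cL_1^{-3}$ to $F_{\mathcal G}$ along the parabola, and their total penalty is at most $CL/L_1$. These constants depend only on upper bounds for $|f''|$ and $\chi_t$. Taking $L_1$ and then $K\ge2$ large, Proposition 1 gives, for every $\mathcal G$,

$$g_T\int_0^L\log\{2/K+F_{\mathcal G}(u,f''u^2/2)\}\,du-\mathrm{pen}(\mathcal G)\le L\{\Phi(g_T,f'',\chi_t)+\zeta\}.\tag{21}$$

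Next choose $\eta$, $R$ and $K_1$ as in C.3. Take $d$ small enough that $(KK_1)^{Cd}\le e^\zeta$, and take $\epsilon\le\zeta\eta/(\nu+3)$. There are at most $n/(\eta M)$ regular blocks, so the terms involving $\epsilon$ in $W^*$ contribute a factor of at most $e^{\zeta n}$.

Round the local parameters of each regular block's component to a grid of mesh $1/M$. By Lemma 1 this changes $\log W^*(B)$ by $O(1)$. Half the observations of a regular block lie within $O(h)$ of $\bar x_B$. By A.2, any interval of length $h$ therefore contains boundedly many of the centers $\bar x_B$. Thus each cell receives boundedly many components, and the number of possible rounded collections is $M^{O(n/M)}=e^{o(n)}$.

Fix one such collection. Let $F(z_i)$ be the sum of the rounded $F_B(z_i)$ over the components in the group of observation $i$. Distinct partitions that produce this collection give distinct assignments of observations to its components. Its contribution to $K^{|\mathcal U|-n}\mathcal Z^*(\mathcal U)$ is therefore at most

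$$e^{\zeta n+o(n)}\exp\Big\{-M\sum_{\text{cells}}\mathrm{pen}(\mathcal G)\Big\}\prod_{i=1}^n\{1/K+F(z_i)\},\tag{22}$$

where $\mathcal G$ is the family attached to the cell.

By (11) and the bound on the number of centers, $F\le C$. So (20) and (22) give $\log\mathcal Z\le Cn$ with probability bounded away from zero. In view of B.1, this proves that $V_r<\infty$.

By (11) there is also $R_1$, not depending on $L$, such that components centered farther than $R_1h$ from $x_i$ contribute at most $1/(2K)$ to $F(z_i)$. Nearer components attached to other arcs contribute $o(1)$, because distinct arcs are a positive distance apart away from $D$. Hence, unless $x_i$ is within $R_1h$ of the end of a window,

$$1/K+F(z_i)\le2/K+F_{\mathcal G}(u_i,v_i),$$

where $\mathcal G$ is the family of its own cell. There are at most $CR_1n/L$ excepted observations, and each costs a factor bounded independently of $L$. Choose $L$ so large that their total cost is at most $e^{\zeta n}$.

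Cells within $d/2$ of $D$ have no components, and their factors $2/K$ are at most one. For the other cells, the functions $\log(2/K+F_{\mathcal G})$ form a bounded equicontinuous family, so (8) and (21) apply. Summing over cells, we find that with probability at least $1-\zeta-o(1)$,

$$\frac1n\log\mathcal Z\le\sum_{T\in\mathcal P}\int_{\mathcal C\cap\{\operatorname{dist}(x,D)\ge d/2\}}\Phi(g_T,f'',\chi_t)\,dx+C\zeta,$$

where $C$ depends only on $J$. The integrand is integrable on $\mathcal C$, and $d$ and $\zeta$ may be taken arbitrarily small. This proves the upper bound in Proposition 2. $\square$
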